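# Near-Optimal Caching in Time Independent of the Network Size for Bounded-Density Small Cell Networks with Joint Transmissions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Base stations with overlapping cells can coordinate their caches implicitly, by reacting to the marginal delay savings that users report. Existing optimality results for this approach are limits for a fixed network, assume stationary traffic, and rest on two modelling approximations. We ask how long implicit coordination takes as the network grows. We give a policy that uses synchronized epochs and a common hash function, but no popularity estimates and no messages between base stations. Assume Poisson requests, bounded load per base station, and base stations of bounded range and density in the plane. For arbitrary SNRs, the expected time-averaged delay rate then comes within $\varepsilon$ per base station of the global optimum in time $C\exp(\mathrm{poly}(1/\varepsilon))$, where $C$ is the cache size. This time depends neither on the number of base stations nor on the catalog, and the policy tracks sufficiently slow popularity changes. We also prove a converse. Consider general monotone delay functions and a subgraph-closed family of bounded-degree overlap graphs. Some request-driven policy converges in size-independent time on this family if and only if the family is hyperfinite.**

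***Index Terms*—Edge caching, CoMP, joint transmission, distributed algorithms, convergence time, hyperfinite graphs.**

## I. Introduction

In a dense cellular network, a user is often within range of several base stations (BSs). If these BSs cache different files, more requests avoid the backhaul. If they cache the same file, they can deliver it faster through a Coordinated Multi-Point (CoMP) joint transmission. The best choice at one BS therefore depends on the choices of its neighbors, and through them on the whole network.

Ricardo, Tuholukova, Neglia, and Spyropoulos [1] formulated the resulting delay minimization problem and proved it NP-hard. Their greedy algorithm obtains half of the optimal delay saving when all signal-to-noise ratios (SNRs) are equal. With unequal SNRs the objective is not submodular, and this guarantee is lost.

They also proposed two online policies. The first, qLRU-Δd, is optimal in an approximate model as its insertion probability vanishes, but it reacts more and more slowly in that limit. The second, 2LRU-Δd, reacts quickly but has no guarantee.

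This leaves open whether optimality and reactivity are compatible in a large network. An equilibrium is of little use if the time needed to reach it grows with the number of BSs, and NP-hardness suggests that this time grows very fast.

We show that a policy can have nearly optimal delay without waiting for equilibrium. For bounded-density networks in the plane, the time required does not depend on the size of the network. We then determine for which bounded-degree topologies this is possible.

### A. Related Work

Static placement for overlapping cells was introduced as FemtoCaching in [2]. Request-driven policies for this setting appear in [3], [4]. The authors of [5] proposed refreshing a copy with probability proportional to its marginal gain, and [1] applies this rule to delay. We use the same signal. The optimality results in [1], [4], [5] assume the characteristic time and exponentialization approximations, and they do not bound the convergence time.

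Gibbs sampling for cache placement was proposed in [6], with convergence to the optimum on a fixed network when popularities are known or estimated. Distributed best-response algorithms with known popularities are studied in [7]. Gradient methods give a $1-1/e$ guarantee for a submodular caching gain [8] and regret guarantees for coded fractional placements [9]. To our knowledge, no earlier request-driven policy is known to approach the optimum of [1] in a time independent of the network size.

Approximating a planar problem by cutting it into small pieces is classical [10], [11]. Graph families that admit such cuts are called hyperfinite [12], and local algorithms exploit them in [13]–[15]. These algorithms construct pieces, collect their data, and optimize over them. Our policy does none of this: the pieces appear only in its analysis.

That analysis follows Holley's use of free energy as a Lyapunov function [16]. It is also close in spirit to [17], which obtains optimization guarantees from Markov chains that have not mixed. Our converse adapts an idea from coordination games [18]: unbiased local decisions can agree on almost all edges only if the graph can be cut into small pieces.

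### B. Paper Contribution and Organization

All results concern Poisson requests and bounded load per BS.

- We introduce the policy qTEST-Δd and prove a finite-time bound on its delay, without either approximation (Theorem IV.3). The bound holds on bounded-degree overlap graphs that split into small pieces after a small fraction of the BSs is removed. It allows arbitrary SNRs, user-dependent and time-varying popularities, and any initial state. Cache capacities are never exceeded.
- For BSs of bounded range and density in the plane, the time needed for an error of $\varepsilon$ per BS is $C\exp(\mathrm{poly}(1/\varepsilon))$ (Corollary V.1).
- For general monotone delays and subgraph-closed families of bounded degree, size-independent convergence is possible exactly when the family is hyperfinite (Theorem VI.2). For policies that treat file names symmetrically, the obstruction already appears with equal SNRs and two equally popular files.
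- On planar overlap graphs, no efficiently computable policy converges in time polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition VI.3).

Section II gives the model and Section III the policy. Section IV bounds the convergence time, and Section V applies the bound in the plane. Section VI contains the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Operation

There are $B$ BSs, a finite set of user equipments (UEs), and $F$ files of equal size. An allocation $X\subseteq[B]\times[F]$ is feasible if it places at most $C$ files at each BS. UE $u$ communicates with a nonempty set $I_u$ of BSs. Those that hold file $f$ form the set $J_{u,f}(X)$.

A request $(u,f)$ experiences a delay $d_{u,f}(X)\in[0,1]$. We assume only that this delay is a non-increasing function of the set $J_{u,f}(X)$.

The delay of [1] is a special case. For file size $M$, bandwidth $W$, SNRs $G_u^{(b)}$, and backhaul delay $d_B$, it is

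$$
\min\{t_u(J),\ d_B+t_u(J\cup\{b'\})\},\qquad
t_u(J)=\frac{M}{W\log_2\big(1+\sum_{b\in J}G_u^{(b)}\big)}. \tag{1}
$$

Here $J=J_{u,f}(X)$, and $b'$ is the strongest BS in $I_u\setminus J$, if there is one. Both terms are non-increasing in $J$. Dividing by the largest miss delay puts (1) in $[0,1]$.

Requests $(u,f)$ form independent Poisson processes with deterministic intensities $\lambda_{u,f}(t)$. We choose the time unit so that every BS hears requests at rate at most one:

$$
\sum_{u:\,b\in I_u}\ \sum_f\lambda_{u,f}(t)\le 1\qquad\text{for all } b,t. \tag{2}
$$

Constant intensities give the Independent Reference Model (IRM). Cache updates take effect immediately.

The *delay rate* of an allocation is $D_t(X)=\sum_{u,f}\lambda_{u,f}(t)\,d_{u,f}(X)$, which lies in $[0,B]$. Let $D_t^*$ be its minimum over feasible allocations. For a time interval $\mathcal I$, the *excess* of a policy and the *drift* of the traffic are

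$$
\mathcal E(\mathcal I)=\frac1{|\mathcal I|}\,\mathbb E\int_{\mathcal I}\big(D_t(X(t))-D_t^*\big)\,dt,
\qquad
V(\mathcal I)=\sum_{u,f}\Big(\sup_{\mathcal I}\lambda_{u,f}-\inf_{\mathcal I}\lambda_{u,f}\Big).
$$

The benchmark thus knows all intensities and re-optimizes the whole network at every instant.

The *overlap graph* joins two BSs if some $I_u$ contains both. We let $\Delta\ge1$ bound its degrees, so $|I_u|\le\Delta+1$.

**Definition 1.** *A graph on $B$ vertices is $(\varepsilon,K)$-separable if removing some set of at most $\varepsilon B$ vertices, the separator, leaves components of at most $K$ vertices. A family of graphs is hyperfinite if, for every $\varepsilon>0$, there is a $K$ such that all its members are $(\varepsilon,K)$-separable.*

## III. The qTEST-Δd Caching Policy

The policy has parameters $\varepsilon\in(0,1/2]$ and $q$, where $w=1/(2q)$ is an integer and $w\ge2$. Table I lists the derived quantities. Note that $m\le C/k\le2\varepsilon^{-2}$.

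**TABLE I: Notation Summary**

| Symbol | Description |
|---|---|
| $k=\max\{1,\lfloor\varepsilon^2C\rfloor\}$ | number of file classes |
| $m=\lfloor C/k\rfloor$ | slots per class at each BS |
| $T=C/\varepsilon^2$ | effective duration of a test |
| $\ell=(\Delta+1)mT$ | length of an epoch |
| $N=w^2$ | number of epochs in the guarantee |
| $\tau=N\ell$ | convergence time |

A random hash function $h:[F]\to[k]$, common to all BSs, assigns files to classes. Its values are uniform and independent (three-wise independence suffices). Each BS has $m$ slots per class. A slot $s$ is either empty, written $x_s=0$, or holds a file $x_s$ of its class. Two slots may hold the same file.

The state $x=(x_s)$ determines a feasible allocation, and we evaluate delays directly on states. The marginal delay saving of a slot $s$ holding $f$ is

$$
\Delta d^{(s)}_{u,f}(x)=d_{u,f}(x\text{ with }s\text{ emptied})-d_{u,f}(x)\in[0,1].
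$$

It is zero if the BS holds a second copy of $f$. Otherwise it is the quantity used in [1], which the BS can compute from information piggybacked by the UE.

Each request $(u,f)$ is served as usual and is also *shown* to at most one slot. Every slot of class $h(f)$ at a BS in $I_u$ is the chosen one with probability $1/((\Delta+1)m)$. The UE can make this choice by attaching a random index to its request. Time is divided into epochs of length $\ell$, and in each epoch every slot runs Algorithm 1.

**Algorithm 1: qTEST-Δd Caching Policy (for slot $s$, in one epoch)**

1. With probability $q$, wake up. Otherwise do nothing in this epoch.
2. If awake and holding $f$: whenever a request $(u,f)$ is shown, set a mark with probability $\Delta d^{(s)}_{u,f}(x)$. If no mark was set in this epoch, evict $f$ when the epoch ends.
3. If awake and empty: choose uniformly one of the requests shown in this epoch, if there are any. Store its file when the epoch ends.

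The state is constant during an epoch. By Poisson splitting, different slots are shown independent request streams. Given $h$ and the current state, they therefore act independently.

Let $\lambda^{(n)}_{u,f}$ be the mean intensity in epoch $n$. An awake slot $s$ holding $f$ is emptied with probability exactly

$$
\exp\Big(-T\sum_u\lambda^{(n)}_{u,f}\,\Delta d^{(s)}_{u,f}(x)\Big). \tag{3}
$$

For an awake empty slot at BS $b$, put $\Lambda_f=T\sum_{u:b\in I_u}\lambda^{(n)}_{u,f}$, and let $\Lambda$ be the sum of the $\Lambda_f$ over its class. Its next content has the law $\nu_{s,n}$ given by $\nu_{s,n}(0)=e^{-\Lambda}$ and, when $\Lambda>0$,

$$
\nu_{s,n}(f)=\frac{\Lambda_f}{\Lambda}\,(1-e^{-\Lambda})\ \ge\ \frac{\Lambda_f}{1+\Lambda}. \tag{4}
$$

**Remark 1.** Step 3 can be implemented by reservoir sampling. A BS then keeps $O(C)$ identifiers and counters, and a request updates at most one slot. The BS needs the bounds $\Delta$ and (2), but it does not need to know positions or the overlap graph.

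## IV. Convergence Time

Assume that the overlap graph is $(\varepsilon,K)$-separable, and fix a separator. Fix an interval $\mathcal I$ of $N$ consecutive epochs, numbered from $0$. Write $V=V(\mathcal I)$, and let $x(n)$ be the state at the start of epoch $n$.

Let $\lambda^-_{u,f}$ and $\lambda^+_{u,f}$ be the infimum and supremum of $\lambda_{u,f}$ on $\mathcal I$. Define

$$
\lambda^\pm_{b,f}=\sum_{u:\,b\in I_u}\lambda^\pm_{u,f},\qquad
D(x)=\sum_{u,f}\lambda^-_{u,f}\,d_{u,f}(x).
$$

Then $D\le D_t\le D+V$ throughout $\mathcal I$. Let $X^*$ be a feasible allocation minimizing $D$.

We first replace $X^*$ by a target that slots can reach with a probability independent of $C$ and $F$.

**Lemma IV.1.** *There is a set of "live" slots, all at BSs outside the separator, and a state $z$ that is empty on all other slots. They depend on $h$ and on auxiliary random choices, but not on the cache contents, and they satisfy the following.*

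*(a) $\mathbb E\,D(z)\le D(X^*)+8\varepsilon B+(\Delta+1)V$.*

*(b) If $s$ is a live slot at BS $b$, every file $f\ne z_s$ of its class has $T\lambda^+_{b,f}\le2\varepsilon^{-5}$. If also $z_s\ne0$, then $\nu_{s,n}(z_s)\ge\varepsilon^6/3$ for all $n<N$.*

Appendix I-A gives the proof.

Now condition on $h$, $z$, and $x(0)$. Define

$$
\bar\nu_s=\frac{\delta_{x_s(0)}+\sum_{n<N}\nu_{s,n}}{N+1},\qquad
\omega_s(0)=1,\qquad \omega_s(f)=\bar\nu_s(f),
$$

where $\delta_y$ is the point mass at $y$. During $\mathcal I$, the process visits only states with $\omega_s(x_s)>0$ for all $s$. On these states, define the unnormalized measure $\pi$ and the *free energy* of a distribution $\mu$ by

$$
\pi(x)=e^{-TD(x)}\prod_s\omega_s(x_s),\qquad
\Phi(\mu)=\sum_x\mu(x)\ln\frac{\mu(x)}{\pi(x)}.
$$

Let $\Phi_n$ be the free energy of the law of $x(n)$. We use the constants

$$
L=\ln(N+1),\qquad \Xi=(\Delta+1)m^2L,\qquad \Gamma=T\,\Xi\,(3B/w+2V),
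$$

$$
\alpha=\tfrac12\exp(-2\varepsilon^{-5}),\qquad p=\tfrac12\,\alpha^{2mK}\,6^{-mK(\Delta+1)}.
$$

**Lemma IV.2.** *We have $\Phi_n\le\Phi_0+\Gamma$ for $n\le w$. Moreover, for $0\le n\le N-w$,*

$$
\Phi_{n+w}\le\Phi_n-pT\big(\mathbb E\,D(x(n))-D(z)-6\varepsilon B\big)+2\Gamma. \tag{5}
$$

Appendices I-B to I-D give the proof.

*Intuition:* By (3), the update of one slot is close to a reversible move for $\pi$, and reversible moves cannot increase free energy. Occasionally the surroundings of a small piece of the network stay idle while the piece moves to its target. These events lower free energy in proportion to the current excess delay. They occur in all pieces in parallel. Both the available free energy and its rate of decrease are proportional to $B$, so $B$ cancels.

**Theorem IV.3.** *There is an absolute constant $c_0$ with the following property. Suppose that the overlap graph has degrees at most $\Delta$ and is $(\varepsilon,K)$-separable, and that $q\le\exp(-c_0K\Delta\varepsilon^{-7})$. In the model of Section II, from any initial state, qTEST-Δd satisfies*

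$$
\mathcal E(\mathcal I)\le15\,\varepsilon B+\frac{V(\mathcal I)}{q} \tag{6}
$$

*on every interval $\mathcal I$ of $N$ consecutive epochs. Such an interval has length $\tau\le(\Delta+1)C/(2\varepsilon^4q^2)$.*

*Proof.* There are at most $BC$ slots. Each has $\sum_y\omega_s(y)\le2$ and $\omega_s(x_s(0))\ge1/(N+1)$. Hence

$$
\Phi_0\le TB+BCL,\qquad \Phi_n\ge-\ln\sum_x\pi(x)\ge-BC\ln2.
$$

Sum (5) over $0\le n<N-w$. The differences $\Phi_n-\Phi_{n+w}$ telescope. Since $C\le T$ and $L\ge1$, their sum is at most $w(3LTB+\Gamma)$. In the last $w$ epochs we use $D\le B$. Dividing by $N=w^2$ gives

$$
\begin{aligned}
\frac1N\sum_{n<N}\mathbb E\,D(x(n))
&\le D(z)+6\varepsilon B+\frac Bw+\frac{3LB}{pw}+\frac{3\Gamma}{pT}\\
&\le D(z)+6\varepsilon B+\frac{\Xi}{p}\Big(\frac{13B}{w}+6V\Big).
\end{aligned}
$$

Since $m\le2\varepsilon^{-2}$, we have $\ln(1/p)=O(K\Delta\varepsilon^{-7})$. Also, $\Xi$ grows only logarithmically in $w$. For large enough $c_0$, the hypothesis on $q$ therefore gives $w\ge13\,\Xi/(\varepsilon p)$. The last term above is then at most $\varepsilon B+6wV/13$.

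Remove the conditioning and apply Lemma IV.1(a). Using $D_t\le D+V$ and $D(X^*)\le D_t^*$, we obtain

$$
\mathcal E(\mathcal I)\le15\varepsilon B+(\Delta+2+6w/13)\,V.
$$

Finally, $\Delta+2\le2\Xi\le2w/13$ and $w\le1/q$. □

**Remark 2.** We may sum (6) over consecutive intervals. Over a horizon $t$ that is a multiple of $\tau$, the expected total delay exceeds that of the instantaneous optimum by at most $15\varepsilon Bt+(\tau/q)\,\mathrm{Var}$. Here $\mathrm{Var}$ is the sum of the total variations of the intensities. Only the drift *per BS* has to be small, so a large network need never be stationary as a whole.

## V. Case Study: Networks in the Plane

Suppose that BSs and UEs lie in the plane and that $I_u$ contains only BSs within distance $r$ of $u$. Tile the plane by half-open squares of side $2r$, and suppose that each square contains at most $\rho$ BSs. The positions, cell shapes, and SNRs are otherwise arbitrary.

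**Corollary V.1.** *For these networks, $q$ can be chosen from $\varepsilon$ and $\rho$ alone so that (6) holds with*

$$
\tau=C\exp\big(O(\rho^2\varepsilon^{-9})\big).
$$

*In particular, $\mathcal E(\mathcal I)\le16\varepsilon B$ whenever $V(\mathcal I)\le\varepsilon qB$.*

*Proof.* Adjacent BSs lie in equal or touching squares, so we can take $\Delta=9\rho$. Let $n_0=\lceil2/\varepsilon\rceil$. As in [11], remove the BSs whose square has row or column index congruent to $i$ modulo $n_0$. Some choice of $i$ removes at most $2B/n_0\le\varepsilon B$ BSs. The remaining components have at most $K=\rho n_0^2$ BSs. Apply Theorem IV.3 with the largest admissible $q$. □

To express this as a delay per request, consider the IRM with total request rate $\sigma B$. In the traffic model of [1], $\sigma$ is the number of UEs per BS divided by the largest number of UEs that one BS covers. The average delay per request over $\mathcal I$ exceeds the optimum of [1, Problem 1] by at most $15\varepsilon/\sigma$. If every delay is at least $d_{\min}>0$, the ratio to the optimum is at most $1+15\varepsilon/(\sigma d_{\min})$. This bounds the delay itself, rather than the delay saving, and it covers heterogeneous SNRs.

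Theorem IV.3 also applies to planar overlap graphs of bounded degree, since planar graphs are $(\varepsilon,O(\varepsilon^{-2}))$-separable [10].

## VI. Limits of Implicit Coordination

We call a policy *request-driven* if BSs interact only through requests. When UE $u$ issues a request, the BSs in $I_u$ learn its delay functions and may exchange everything they know. Between requests, each BS acts on its own state and clock. We allow unlimited memory and computation, private random seeds, a shared seed, and fresh random bits attached to requests. All sets $I_u$ and all intensities may be known in advance.

Such a policy is *neutral* if the following holds for $C=1$, $F=2$, and every value of the shared seed: exchanging the two file names in the request sequence exchanges them in the law of the cache contents. The policies qLRU-Δd, 2LRU-Δd, and qTEST-Δd are request-driven and neutral.

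**Definition 2.** *A graph family $\mathcal H$ admits size-independent convergence if, for every $\varepsilon>0$ and $C$, there are a time $\tau>0$ and a request-driven policy with $\mathcal E([0,\tau])\le\varepsilon B$. This must hold from empty caches, for every instance of Section II with constant intensities and overlap graph in $\mathcal H$.*

**Lemma VI.1.** *Let $H$ be a nonempty graph with $B$ vertices and degrees at most $\Delta$, and let $\eta\in(0,1]$ and $K\ge1$. Suppose that at least $\eta|Q|$ edges leave every vertex set $Q$ with $|Q|\le K$. For every request-driven policy started from empty caches, there is an instance on a spanning subgraph of $H$, with $C=1$ and two equally popular files, such that*

$$
\mathcal E([0,\tau])\ge\frac{\eta^2B}{1536\,\Delta^2}
\qquad\text{for any prescribed}\quad
0<\tau\le\frac12\ln\frac{\eta^2K}{512\,\Delta^2}.
$$

*If the policy is neutral, the instance can use the delay (1) with equal SNRs.*

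Appendix II gives the proof.

**Theorem VI.2.** *Let $\mathcal H$ be a family of bounded-degree graphs that is closed under taking subgraphs. Then $\mathcal H$ admits size-independent convergence if and only if it is hyperfinite. For neutral policies, the equivalence remains true when instances are restricted to the delay (1), equal SNRs, and a common popularity distribution.*

*Proof.* If $\mathcal H$ is hyperfinite, apply Theorem IV.3 with $\varepsilon/15$ in place of $\varepsilon$.

Otherwise there is an $\eta\in(0,1)$ such that, for every $K$, some graph in $\mathcal H$ is not $(\eta,K)$-separable. In that graph, repeatedly choose a nonempty set $Q$ of at most $K$ remaining vertices with fewer than $\eta|Q|$ edges to the other remaining vertices. Put the remaining neighbors of $Q$ in a separator, and delete them together with $Q$.

This process cannot exhaust the graph, since the graph would then be $(\eta,K)$-separable. It therefore stops at a nonempty subgraph satisfying the hypothesis of Lemma VI.1. Since $K$ is arbitrary, no finite $\tau$ works for $\varepsilon<\eta^2/(1536\Delta^2)$. □

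Even on planar graphs, a rapid growth of $\tau$ with $1/\varepsilon$ is to be expected.

**Proposition VI.3.** *Suppose that a policy meets Definition 2 with time $\tau(\varepsilon)$, for $C=1$ and planar overlap graphs of degree at most three. Suppose also that its allocation at a uniform time in $[0,\tau(\varepsilon)]$ can be sampled in expected time polynomial in the instance size, $1/\varepsilon$, and $\tau(\varepsilon)$. If $\tau(\varepsilon)$ is polynomial in $1/\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\tau(\varepsilon)=\exp(\varepsilon^{-o(1)})$, then NP has randomized algorithms running in time $\exp(n^{o(1)})$.*

*Proof.* Minimum vertex cover is NP-hard on these graphs [19]. Give each edge a UE that requests file 1, and each vertex a private UE that requests file 2, all at rate $1/4$. Let hits have delay 0 and misses delay 1.

For any allocation $X$, take the BSs that do not hold file 2, together with one endpoint of each edge that has no copy of file 1. This is a vertex cover of size at most $4D_t(X)$. Conversely, storing file 1 on a cover and file 2 elsewhere makes $4D_t$ equal to the size of that cover. Hence $4D_t^*$ is the minimum cover size.

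Take $\varepsilon=1/(8B)$. At a uniform time, the nonnegative integer $4(D_t(X)-D_t^*)$ has mean at most $1/2$. One sample thus yields a minimum cover with probability at least $1/2$. □

## VII. Discussion and Conclusions

Marginal delay reports suffice to bring a bounded-density network in the plane close to its global optimum. The time needed is linear in the cache size and independent of the number of BSs and files. Among subgraph-closed families of bounded degree, hyperfiniteness is exactly what makes size-independent convergence possible.

These results describe scaling and do not provide practical parameter values. The value of $q$ that the proof requires is extremely small, and so is the drift it tolerates. Proposition VI.3 indicates that an exponential dependence on some power of $1/\varepsilon$ is unavoidable on planar overlap graphs, but our exponents are surely not the best ones. The guarantee is an average over time and over the network. It concerns qTEST-Δd, and we prove no upper bound for qLRU-Δd or 2LRU-Δd.

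Two questions remain open: the best exponent of $1/\varepsilon$, and whether a path-loss law for the SNRs removes the dependence on the density $\rho$.

## References

[1] G. I. Ricardo, A. Tuholukova, G. Neglia, and T. Spyropoulos, "Caching policies for delay minimization in small cell networks with coordinated multi-point joint transmissions," *IEEE/ACM Trans. Netw.*, 2021.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] A. Giovanidis and A. Avranas, "Spatial multi-LRU: Distributed caching for wireless networks with coverage overlaps," arXiv:1612.04363.

[4] E. Leonardi and G. Neglia, "Implicit coordination of caches in small cell networks under unknown popularity profiles," *IEEE J. Sel. Areas Commun.*, 2018.

[5] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for dynamic caching in small cell networks," arXiv:1912.10149.

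[6] A. Chattopadhyay, B. Błaszczyszyn, and H. P. Keeler, "Gibbsian on-line distributed content caching strategy for cellular networks," arXiv:1610.02318.

[7] K. Avrachenkov, J. Goseling, and B. Serbetci, "A low-complexity approach to distributed cooperative caching with geographic constraints," arXiv:1704.04465.

[8] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," arXiv:1604.03175.

[9] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *IEEE INFOCOM*, 2019.

[10] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, 1980.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[12] G. Elek, "The combinatorial cost," *Enseign. Math.*, 2007.

[13] A. Czygrinow, M. Hańćkowiak, and W. Wawrzyniak, "Fast distributed approximations in planar graphs," in *DISC*, 2008.

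[14] A. Hassidim, J. A. Kelner, H. N. Nguyen, and K. Onak, "Local graph partitions for approximation and testing," in *IEEE FOCS*, 2009.

[15] K. Jung, P. Kohli, and D. Shah, "Local rules for global MAP: When do they work?" in *NIPS*, 2009.

[16] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, 1971.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *IEEE FOCS*, 2024.

[18] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," preprint.

[19] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, 1977.

[20] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, 1981.

## Appendix I: Additional Content for Section IV

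### A. Proof of Lemma IV.1

Let $S$ consist of the separator and of all BSs with $\sum_f(\lambda^+_{b,f}-\lambda^-_{b,f})>1$. Each UE belongs to at most $\Delta+1$ cells, so $|S|\le\varepsilon B+(\Delta+1)V$. For $b\notin S$, we have $\sum_f\lambda^+_{b,f}\le2$.

Put $\theta=1/(\varepsilon k)$, so that $T\theta\le2\varepsilon^{-5}$. Call a file $f$ *good* at $b\notin S$ if

$$
\sum_{f'\ne f:\ h(f')=h(f)}\lambda^+_{b,f'}\le\theta \tag{7}
$$

and

$$
\lambda^-_{b,f}\ge\varepsilon\big(1/C+\lambda^+_{b,f}\big). \tag{8}
$$

A slot is live if its BS is outside $S$ and its class contains a file that is good there.

For each BS and class, consider the files of that class that $X^*$ places at that BS. *Retain* all of them if there are at most $m$, and otherwise retain a uniformly random subset of $m$. On the live slots of a class at $b$, define $z$ in one of two ways.

- Suppose some file $f$ of the class has $\lambda^+_{b,f}>\theta$. Every other file of the class then violates (7), so $f$ is its only good file. Put $f$ in all $m$ slots.
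- Otherwise, put the retained good files in distinct slots and leave the remaining slots empty.

In both cases, $z$ stores every retained good file.

*Part (b).* In the first case, (7) for $f$ shows that every other file $f'$ of the class has $\lambda^+_{b,f'}\le\theta$. In the second case this holds for all its files. Next, for a good file $f$, inequalities (4), (7), (8) and $T\ge C$ give

$$
\nu_{s,n}(f)\ge\frac{\varepsilon\,(1+T\lambda^+_{b,f})}{1+T\theta+T\lambda^+_{b,f}}\ge\frac{\varepsilon}{1+T\theta}\ge\frac{\varepsilon^6}{3}.
$$

*Part (a).* Delays are monotone and lie in $[0,1]$. Hence $D(z)-D(X^*)$ is at most the sum of $\lambda^-_{b,f}$ over the copies $(b,f)\in X^*$ missing from $z$. By (2), the BSs in $S$ contribute at most $|S|$. At any other BS, a copy can be missing for three reasons.

First, (7) may fail. Its left side has mean at most $2/k$, so it fails with probability at most $2\varepsilon$. The expected contribution is at most $2\varepsilon$.

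Second, (8) may fail. Summing the right side of (8) over at most $C$ files bounds the contribution by $3\varepsilon$.

Third, the copy may not be retained. This requires $k\ge2$, in which case $C/k\ge\varepsilon^{-2}$. Let $Y$ count the files of $X^*$ at this BS that are in the class of $f$. Then $\mathbb EY\le1+C/k$ and $\operatorname{Var}Y\le C/k$, while $m+1\ge C/k$. The probability that $f$ is not retained is

$$
\mathbb E\,\frac{(Y-m)_+}{Y}\le\frac{\sqrt{C/k}+2}{C/k}\le\varepsilon+2\varepsilon^2\le2\varepsilon.
$$

The three contributions total at most $7\varepsilon$ per BS. Adding $|S|$ proves (a). □

### B. Comparison with Reversible Updates

We view waking up as two steps. A slot is *selected* with probability $1/w$, and a selected slot wakes up with probability $1/2$.

Two distinct slots *interact* if they have the same class and their BSs are equal or adjacent. A slot interacts with fewer than $(\Delta+1)m$ others. Its transition probabilities depend only on its own content and theirs.

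For a slot $s$ at $b$, let $\lambda_s$ and $V_s$ be the sums of $\lambda^-_{b,f}$ and of $\lambda^+_{b,f}-\lambda^-_{b,f}$ over its class. Then $\sum_s\lambda_s\le mB$ and $\sum_sV_s\le m(\Delta+1)V$. Charge a selection of $s$ in epoch $n$ the cost

$$
c_{s,n}=\frac{2L}{N}+2LTV_s+T\lambda_s\,\mathbb 1\{\text{a slot interacting with }s\text{ is selected in epoch }n\}.
$$

In $w$ epochs, each slot is selected once on average. Given a selection, the indicator has mean at most $(\Delta+1)m/w$. The expected total cost of at most $w$ epochs is therefore at most

$$
\frac{2LBC}{N}+2LTm(\Delta+1)V+\frac{TB(\Delta+1)m^2}{w}\le\Gamma. \tag{9}
$$

Fix the selections in some consecutive epochs of $\mathcal I$. For a set $A$ of slots, let $P_A$ be the transition kernel obtained by carrying out only the selections in $A$. Let $c(A)$ be their total cost. We write KL for relative entropy.

**Lemma I.1.** *There is a kernel $\bar P_A$ with $\pi\bar P_A=\pi$ and $\mathrm{KL}(P_A(x,\cdot)\,\|\,\bar P_A(x,\cdot))\le c(A)$ for every $x$.*

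*Proof.* Define a reference update of slot $s$ as follows. If $s$ is empty, it takes $f$ with probability $\bar\nu_s(f)/2$. If it holds $f$, it is emptied with probability $e^{-\bar a}/2$, where

$$
\bar a=T\big(D(x\text{ with }s\text{ emptied})-D(x)\big)=T\sum_u\lambda^-_{u,f}\,\Delta d^{(s)}_{u,f}(x).
$$

Otherwise it does not change. This update satisfies detailed balance for $\pi$. Let $\bar P_A$ perform one reference update per selection, epoch by epoch, in a fixed order within each epoch.

Reveal the true outcomes in the same order. They are independent within an epoch, given the state at its start. By the chain rule and data processing, it suffices to show that each outcome has conditional divergence at most $c_{s,n}$.

*Occupied slot.* The true eviction probability is $e^{-a}/2$, where $e^{-a}$ is given by (3). The exponents $a$ and $\bar a$ use different intensities, which accounts for a difference of at most $TV_s$. They use different marginal savings only if an interacting slot was selected in the same epoch, which accounts for at most $T\lambda_s$. Both $\ln(e^{-a}/2)$ and $\ln(1-e^{-a}/2)$ are 1-Lipschitz on $a\ge0$. The divergence is thus at most $|a-\bar a|\le c_{s,n}$.

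*Empty slot.* By convexity, the divergence is at most $\mathrm{KL}(\nu_{s,n}\|\bar\nu_s)$. Relative entropy is a sum of the nonnegative terms

$$
\psi(y,\bar y)=y\ln(y/\bar y)-y+\bar y.
$$

We have $\psi(y,\bar y)\le\bar y-y$ for $y\le\bar y$, and $\psi(y,\bar y)\le(y-\bar y)\ln(y/\bar y)$ for $y\ge\bar y$. Since $\nu_{s,n}\le(N+1)\bar\nu_s$, the divergence is at most $L\,\|\nu_{s,n}-\bar\nu_s\|_1$.

Coupling the Poisson counts of two epochs gives $\|\nu_{s,n}-\nu_{s,n'}\|_1\le2TV_s$. Hence $\|\nu_{s,n}-\bar\nu_s\|_1\le2/N+2TV_s$, as required. □

We will combine this lemma with the following inequality. For any kernels $P,\bar P$ with $\pi\bar P=\pi$, the chain rule and data processing give

$$
\Phi(\mu P)\le\Phi(\mu)+\max_x\mathrm{KL}\big(P(x,\cdot)\,\|\,\bar P(x,\cdot)\big). \tag{10}
$$

### C. The Effect of a Rare Reset

Let $x^A$ be the state $x$ with every slot $s\in A$ set to $z_s$. Write $g_A(\mu)=\mathbb E_\mu[D(x)-D(x^A)]$.

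**Lemma I.2.** *Let $A$ be a nonempty set of live slots. If $P_A(x,x^A)\ge2\beta>0$ for all $x$, then*

$$
\Phi(\mu P_A)\le\Phi(\mu)-\beta\big(Tg_A(\mu)-6|A|/\varepsilon\big)+2c(A).
$$

*Proof.* Write $P_A(x,\cdot)=\beta\delta_{x^A}+(1-\beta)R(x,\cdot)$, and let $\mu^A$ be the law of $x^A$ under $\mu$. Convexity of $\Phi$ and (10) give

$$
\Phi(\mu P_A)\le\beta\Phi(\mu^A)+(1-\beta)\Phi(\mu)+(1-\beta)\max_x\mathrm{KL}\big(R(x,\cdot)\|\bar P_A(x,\cdot)\big). \tag{11}
$$

We first bound the last term. Fix $x$. Since $-(1-\beta)\ln(1-\beta)\le\beta$,

$$
(1-\beta)\,\mathrm{KL}\big(R(x,\cdot)\|\bar P_A(x,\cdot)\big)\le\sum_{x'}\psi\big((1-\beta)R(x,x'),\bar P_A(x,x')\big).
$$

This sum differs from the one for $\mathrm{KL}(P_A(x,\cdot)\|\bar P_A(x,\cdot))$ only at $x'=x^A$. Put $y=P_A(x,x^A)$, $\bar y=\bar P_A(x,x^A)$, and $\zeta=\bar y/y$. Lemma I.1 implies $\zeta>0$. Convexity of $\psi$ and $y-\beta\ge y/2$ give

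$$
\psi(y-\beta,\bar y)-\psi(y,\bar y)\le\beta\ln(2\zeta)\le\beta(\zeta-1-\ln\zeta)+2\beta\le\psi(y,\bar y)+2\beta.
$$

The middle inequality holds because $\ln2+2\ln\zeta-\zeta+1$ has maximum $3\ln2-1<2$. The last one uses $\psi(y,\bar y)=y(\zeta-1-\ln\zeta)$. So the last term of (11) is at most $2c(A)+2\beta$.

Next we compare $\mu^A$ with $\mu$. They have the same marginal outside $A$. Given the contents outside $A$, the relative entropy of the contents of $A$ with respect to $\prod_{s\in A}\omega_s$ is at least $-|A|\ln2$ under $\mu$. Under $\mu^A$ it equals $-\sum_{s\in A}\ln\omega_s(z_s)$. Therefore

$$
\Phi(\mu^A)-\Phi(\mu)\le-Tg_A(\mu)+\sum_{s\in A}\ln\frac{2}{\omega_s(z_s)}.
$$

Lemma IV.1(b) gives $\omega_s(z_s)\ge\varepsilon^6/6$. Substitute into (11), and use $|A|\ge1$ and $2+\ln(12\varepsilon^{-6})\le6/\varepsilon$. □

### D. Proof of Lemma IV.2

Selections are independent of the earlier states, and $\Phi$ is convex. We may therefore bound free energy for fixed selections and then average. The first claim follows from (9), (10), and Lemma I.1 applied to the set of all slots.

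For (5), define a *block* as the set of live slots of one class in one component left by the separator, when this set is nonempty. A block has at most $mK$ slots, and slots of different blocks do not interact.

Every $I_u$ is a clique, so each delay $d_{u,f}$ depends on at most one block. Resetting different blocks thus has additive effects on $D$. Resetting all blocks gives a state that contains every copy in $z$. With $\mu$ the law of $x(n)$, monotonicity gives

$$
\sum_{\text{blocks }A}g_A(\mu)\ge\mathbb E\,D(x(n))-D(z). \tag{12}
$$

Consider epochs $n,\dots,n+w-1$. Call a block *lucky* if each of its slots is selected exactly twice, and no outside slot interacting with it is selected. This prescribes the number of selections of at most $mK(\Delta+1)$ slots. A slot is never selected with probability $(1-1/w)^w\ge1/4$. It is selected exactly twice with probability $\frac12(1-1/w)^{w-1}\ge1/6$. Hence

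$$
\beta_A:=\frac{p}{\Pr(A\text{ is lucky})}\le\frac12\,\alpha^{2mK}.
$$

A lucky block can reach its target as follows. At its first selection, each slot evicts its file if that file differs from the target, and otherwise stays as it is. At its second selection, it stores the target file if needed, and otherwise stays as it is. Staying has probability at least $1/2$. By (3) and Lemma IV.1(b), each required outcome has probability at least $\alpha$, whatever the other slots hold. Thus $P_A(x,x^A)\ge\alpha^{2mK}\ge2\beta_A$ for every $x$.

No selected slot outside a lucky block interacts with it. The kernel of the $w$ epochs is therefore the product of the kernels $P_A$ of the lucky blocks, followed by the kernel of all remaining slots. Running one block does not change $g_A$ for another block $A$, since $g_A$ depends only on $A$ and on slots interacting with it.

Apply Lemma I.2 to the lucky blocks in turn, and then (10) to the remaining slots. For fixed selections, the final free energy is at most

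$$
\Phi_n-\sum_{A\text{ lucky}}\beta_A\big(Tg_A(\mu)-6|A|/\varepsilon\big)+2\,c(\text{all slots}).
$$

Now average over the selections. By the choice of $\beta_A$, every block receives the same coefficient $p$. Since $\sum_A|A|\le BC=\varepsilon^2TB$, inequalities (9) and (12) give (5). □

## Appendix II: Additional Content for Section VI

### A. The Instances for Lemma VI.1

Let $H'$ be the spanning subgraph formed by the edges of a maximum cut of $H$. It contains at least half of the edges leaving any vertex set, since otherwise switching the sides of that set would enlarge the cut. So in $H'$, at least $\eta|Q|/2$ edges leave every $Q$ with $|Q|\le K$. In particular, $H'$ has no isolated vertex.

Place one UE on each edge of $H'$, requesting each of the two files at rate $1/(2\Delta)$. Given signs $\chi_b\in\{\pm1\}$, the UE on edge $ab$ has one of two types.

- If $\chi_a\ne\chi_b$, its delay is (1) with equal SNRs, single-BS transmission time $1/3$, and $d_B=2/3$.
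- If $\chi_a=\chi_b$, it needs a joint transmission. Its delay is $1/3$ if both BSs hold the file, and 1 otherwise. This is a monotone delay, though not of the form (1).

For a neutral policy, let $\chi$ be the bipartition of $H'$, so that only the first type occurs. For a general policy, let the signs be independent and uniform. It then suffices to bound the excess averaged over $\chi$.

Fix $t\le\tau$. Let $v_b$ equal $\chi_b$, $-\chi_b$, or $0$ according to whether $b$ holds file 1, file 2, or nothing at time $t$. Call edge $ab$ *satisfied* if $v_a=v_b\ne0$.

Some allocation satisfies all edges. A UE of the first type has mean delay $1/3$ if its edge is satisfied, and at least $1/2$ otherwise. For the second type, the values are $2/3$ and $1$. Each unsatisfied edge therefore adds at least $1/(6\Delta)$ to $D_t(X(t))-D_t^*$.

### B. Proof of Lemma VI.1

Condition on the shared seed and on the times and UEs of all requests, but not on the requested files. Then $\mathbb E\,v_b=0$. For a neutral policy, this follows by exchanging the file names. For random signs, replacing $\chi$ by $-\chi$ leaves the instance unchanged and negates $v_b$.

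Assign each request to one of its two BSs. Let $\xi_a$ collect $\chi_a$, the private seed of $a$, and the files and random bits of the requests assigned to $a$. These variables are conditionally independent.

Let $Q_a$ start as $\{a\}$ and grow until time $t$, absorbing both ends of an edge that meets it whenever that edge issues a request. Then $v_b$ depends only on those $\xi_a$ with $b\in Q_a$.

Call $b$ *exceptional* if it belongs to some $Q_a$ with $|Q_a|>K$. Without the conditioning, (2) shows that $|Q_a|$ is dominated by a rate-one Yule process, so $\mathbb E|Q_a|^2\le2e^{2t}$. The expected number of exceptional BSs is thus at most

$$
\sum_a\mathbb E\big[|Q_a|\,\mathbb 1\{|Q_a|>K\}\big]\le\frac{2e^{2t}B}{K}. \tag{13}
$$

Return to the conditional law, under which the exceptional BSs are fixed. Set $v'_b=0$ for these BSs and $v'_b=v_b$ for the others. Let $\varphi_{ab}$ be the probability that edge $ab$ is unsatisfied by $v'$, and let $\varphi=\sum_{ab}\varphi_{ab}$.

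We use the Efron–Stein decomposition [20]. It splits the square-integrable functions of the independent variables $(\xi_a)$ into orthogonal subspaces indexed by sets $Z$ of BSs. The component for $Z=\emptyset$ is the mean. The component for $Z$ vanishes if the function does not depend on $\xi_a$ for some $a\in Z$. Write $v'_b=\sum_Zv_b^Z$ and $e_Z(b)=\|v_b^Z\|_2^2$.

We have $e_\emptyset=0$. If $a\in Z$ and $e_Z(b)>0$, then $b\in Q_a$ and $b$ is not exceptional, so $|Q_a|\le K$. Every $e_Z$ is therefore supported on at most $K$ vertices. Integrating the expansion bound over the level sets of $e_Z$ gives

$$
\sum_{ab}|e_Z(a)-e_Z(b)|\ge\frac\eta2\sum_be_Z(b). \tag{14}
$$

On the other hand, the Cauchy–Schwarz inequality gives, for each edge,

$$
\sum_Z|e_Z(a)-e_Z(b)|\le\|v'_a-v'_b\|_2\,\|v'_a+v'_b\|_2\le4\sqrt{\varphi_{ab}}.
$$

A vertex with $v'_b=0$ lies on an unsatisfied edge, so $\sum_b\|v'_b\|_2^2\ge B-2\varphi$. Sum (14) over $Z$. Since $H'$ has at most $\Delta B/2$ edges,

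$$
4\sqrt{\Delta B\varphi/2}\ \ge\ \frac\eta2\,(B-2\varphi).
$$

Either $\varphi\ge B/4$, or the right side is at least $\eta B/4$. In both cases, $\varphi\ge\eta^2B/(128\Delta)$.

Passing from $v'$ back to $v$ affects at most $\Delta$ edges per exceptional BS. By (13) and the bound on $\tau$, the unconditional expected number of unsatisfied edges is at least

$$
\frac{\eta^2B}{128\Delta}-\frac{2\Delta e^{2t}B}{K}\ \ge\ \frac{\eta^2B}{256\Delta}.
$$

Multiplying by $1/(6\Delta)$ and averaging over $t\in[0,\tau]$ proves the lemma. □
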